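# The Optimal Trade-off between Lower-Level Gradients and Hessian-Vector Products in Stochastic Bilevel Optimization under Unbounded Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bilevel problems with a nonconvex, unbounded smooth upper level and a strongly convex lower level, in which every sample is as regular as the population. The AccBO algorithm of Gong, Hao and Liu finds an $\epsilon$-stationary point with $\widetilde O(\epsilon^{-3})$ lower-level gradients and $\widetilde O(\epsilon^{-3})$ Hessian/Jacobian-vector products, provided the lower-level gradient has variance $O(\epsilon)$. We determine, up to constant factors, how many lower-level gradients are needed for every budget of products. At variance $\epsilon$ and under the assumptions of AccBO, $\Theta(\epsilon^{-3})$ products are necessary, and with that budget the optimal number of gradients is $\Theta(\epsilon^{-3/2})$. If the variance bound covers both blocks of the lower-level gradient, the optimal total number of lower-level calls is $\Theta(\epsilon^{-11/4})$. The trade-off curve then has a jump, where a constant-factor increase in products saves a factor $1/\epsilon$ in gradients. Our algorithm uses one product that AccBO does not, the transpose of its Jacobian-vector product. Without it, lower-level gradients must be taken at $\Omega(\epsilon^{-2})$ different upper-level points, which matches the periodic schedule of AccBO. The lower bounds hold for arbitrary randomized algorithms.

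## 1 Introduction

Meta-learning, hyperparameter tuning and data cleaning lead to bilevel problems of the form

$$\min_x\ \Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_y g(x,y),$$

where $f=\mathbb E F(\cdot;\xi)$ and $g=\mathbb E G(\cdot;\zeta)$ are accessible through samples. We take $g$ strongly convex in $y$. The function $f$ may be nonconvex, with curvature that grows with its gradient, as observed in recurrent networks [4].

For this class, [2, 3] obtained $\widetilde O(\epsilon^{-4})$ oracle complexity. Gong, Hao and Liu [1] reached $\widetilde O(\epsilon^{-3})$ with AccBO by adding two hypotheses: each sample satisfies the regularity assumptions, and $\nabla_yG$ has variance $O(\epsilon)$. AccBO draws a fresh sample for each lower-level gradient and evaluates each second-order sample at two points. In its Option II, the lower-level gradients are grouped into $O(\epsilon^{-2})$ rounds, with $x$ fixed during a round.

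The evidence that this rate is nearly optimal is a single-level lower bound [16]. That bound does not distinguish the two lower-level oracles, and it does not involve their noise level. This leaves the following question.

**Given the lower-level noise, which combinations of lower-level gradients and Hessian-vector products suffice to find an $\epsilon$-stationary point?**

We answer it up to constant factors. Let $\sigma_y^2$ and $\sigma_x^2$ bound the variances of $\nabla_yG$ and $\nabla_xG$. The assumptions of [1] correspond to $\sigma_x=\infty$. Our contributions are as follows.

- We find the whole trade-off curve (Theorem 4.1). Its threshold is at $\min\{1,\sqrt{\sigma_x}\}\epsilon^{-3}$ products. With $H$ products, the optimal number of gradients is $\sigma_x^2\min\{\epsilon^{-6},\epsilon^{-12}H^{-3}\}$ below the threshold and $\sigma_y^2\epsilon^{-2}+\sigma_y^3\epsilon^{-6}/H$ above it.
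- We attain the curve with one algorithm for general strongly convex lower levels. At constant $\sigma_y$ it makes $O(\epsilon^{-3})$ calls in total, so it does not need small variance.
- We prove that $\Omega(\epsilon^{-2})$ rounds are necessary for any algorithm restricted to the products used by AccBO, even without noise (Theorem 4.2).

The table shows the case $\sigma_y^2=\epsilon$. In the last two rows, the gradient count is optimal for the product budget beside it.

| Setting | Products | Gradients | Rounds |
|---|---|---|---|
| AccBO, Option II [1] | $\widetilde O(\epsilon^{-3})$ | $\widetilde O(\epsilon^{-3})$ | $O(\epsilon^{-2})$ |
| This paper, $\sigma_x=\infty$ | $\Theta(\epsilon^{-3})$ | $\Theta(\epsilon^{-3/2})$ | $O(\epsilon^{-1/2})$ |
| This paper, $\sigma_x^2=\epsilon$ | $\Theta(\epsilon^{-11/4})$ | $\Theta(\epsilon^{-7/4})$ | $O(\epsilon^{-3/4})$ |

## 2 Related Work

**Bilevel Optimization.** Non-asymptotic analysis with a strongly convex lower level goes back to [5]. For a smooth upper level and smooth samples, variance reduction gives $\widetilde O(\epsilon^{-3})$ [6, 7]. The same rate holds when products are replaced by same-sample finite differences [9]. Unbounded smooth upper levels are treated in [1, 2, 3]. Our use of a third variable for the hypergradient's linear system follows [8].

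**Hessian-Based Tracking.** We use the reset-and-increment scheme of SPIDER [18]. Gradient increments were estimated by Hessian-vector products in [17, 19]. The STABLE method [20] uses the transposed Jacobian to predict the motion of $y^*(x)$. We combine these tools with a mean-square form of Landau's inequality [21] and a finite difference whose bias is removed by second-order samples.

**Lower Bounds.** For purely first-order bilevel algorithms, [10] proved an $O(\epsilon^{-6})$ upper bound, with a matching lower bound for an oracle that is reliable only near $y^*(x)$. Recent work proves $\Omega(\epsilon^{-6})$ for the standard oracle and studies the dependence on the other problem constants [11, 12, 13, 14]. These are the closest lower bounds to ours. They concern the endpoint $H=0$, and we know of no earlier lower bound that trades one lower-level oracle against the other.

Our constructions borrow hidden chains and soft projections from [15], the smooth progress gate from [16], and a signal that saturates in $y$ from [10, 14]. The interpolating polynomial in Appendix D.3 is a standard device of Turán [22]. The limitations of one-sided access to a linear map are studied in operator learning [23].

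## 3 Problem Setup and Preliminaries

Write $z=(x,y)$, and write $\bar v=(0,v)$ for a vector $v$ in the $y$-space. Superscripts $x$ and $y$ select blocks. Norms are Euclidean or operator norms. Fix $L\ge2$ and an integer $K\ge2$. The positive constants $c$ and $C$ depend only on $L$ and $K$ and may change between occurrences. With $z^*=(x,y^*(x))$, the hypergradient is [5]

$$\nabla\Phi(x)=\nabla_xf(z^*)-\nabla^2_{xy}g(z^*)v^*(x),\qquad v^*(x)=[\nabla^2_{yy}g(z^*)]^{-1}\nabla_yf(z^*).\tag{1}$$

**Assumption 3.1.** Let $\phi$ be $f$ or almost any $F(\cdot;\xi)$. Then $\phi$ is $C^1$ and $\|\nabla_y\phi\|\le L$. For $\bullet\in\{x,y\}$ and $\|z-z'\|\le1/(2L)$,

$$\|\nabla_\bullet\phi(z)-\nabla_\bullet\phi(z')\|\le L(1+\|\nabla_\bullet\phi(z)\|)\|z-z'\|.$$

**Assumption 3.2.** The function $g$ and almost every $G(\cdot;\zeta)$ are $C^2$, $L$-smooth in $z$, and $(1/L)$-strongly convex in $y$. Their blocks $\nabla^2_{xy}$ and $\nabla^2_{yy}$ are $L$-Lipschitz in $z$. Also, $\Phi(0)-\inf\Phi\le L$ and $\|y^*(0)\|\le L$.

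**Assumption 3.3.** The estimators $\nabla F$, $\nabla G$ and $\nabla^2G$ are unbiased. At every point,

$$\mathbb E\|\nabla F-\nabla f\|^2\le\sigma_f^2,\qquad \mathbb E\|\nabla_yG-\nabla_yg\|^2\le\sigma_y^2,\qquad \mathbb E\|\nabla_xG-\nabla_xg\|^2\le\sigma_x^2,$$

where $\sigma_f\le L$, $0<\sigma_y\le1$ and $\sigma_y\le\sigma_x\le\infty$.

**Remark:** For $\sigma_x=\infty$ this is the setting of [1], with its constants merged into $L$, except that [1] requires the tail bound

$$\Pr(\|\nabla_yG-\nabla_yg\|\ge r)\le2\exp(-2r^2/\sigma_y^2).\tag{2}$$

Our algorithm does not need (2), and all our hard instances satisfy it.

An algorithm may make three kinds of calls. Each call draws a fresh sample after its query points have been chosen.

- An *upper-level call* returns $\nabla F(z_l;\xi)$ at up to $K$ points.
- A *gradient call* returns $\nabla G(z;\zeta)$ at one point.
- A *product call* returns $\nabla^2G(z_l;\zeta)d_l$ for up to $K$ pairs $(z_l,d_l)$.

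A product call is *one-sided* if every $d_l$ has the form $\bar v$. The number of *rounds* is the number of distinct values of $x$ among the gradient calls. AccBO fits this model with $K=2$ and one-sided products.

An algorithm *succeeds* if, on every instance in every dimension, its output satisfies $\|\nabla\Phi(\hat x)\|\le\epsilon$ with probability at least $2/3$. All budgets are finite, deterministic and independent of the dimension.

## 4 Algorithm and Analysis

### 4.1 Main Challenges and Algorithm Design

**Main Challenges.** The lower level enters the hypergradient through $\nabla_yg(z)$, which locates $y^*$, and through $\nabla^2g(z)\bar v$. Either oracle can help to estimate either quantity, since products can be integrated and gradients can be differenced. A lower bound must block both substitutions. Moreover, both oracles come from one sample function with Lipschitz second derivatives, so their noises cannot be designed independently.

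**Algorithm Design.** We maintain three estimates,

$$\mathsf f_t\approx\nabla f(z_t),\qquad \mathsf g_t\approx\nabla_yg(z_t),\qquad \mathsf h_t\approx\nabla^2g(z_t)\bar v_t.$$

Each is reset with its own period and updated by increments in between. Let $\delta_t=z_t-z_{t-1}$, and let $\theta$ be uniform on $[0,1]$, drawn afresh for each sample. The increments for $\mathsf f$, $\mathsf g$ and $\mathsf h$ are, respectively,

$$\begin{gathered}\nabla F(z_t;\xi)-\nabla F(z_{t-1};\xi),\qquad [\nabla^2G(z_{t-1}+\theta\delta_t;\zeta)\delta_t]^y,\\ \nabla^2G(z_t;\zeta)\bar v_t-\nabla^2G(z_{t-1};\zeta)\bar v_{t-1}.\end{gathered}\tag{3}$$

The resets of $\mathsf f$ and $\mathsf g$ average samples of $\nabla F(z_t;\xi)$ and $\nabla_yG(z_t;\zeta)$. When products are plentiful, $\mathsf h$ has a *direct reset*, which averages $\nabla^2G(z_t;\zeta)\bar v_t$. Otherwise it has a *difference reset*, based on the identity

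$$\nabla^2g(z)\bar v=\frac{\nabla g(z+\lambda\bar v)-\nabla g(z)}{\lambda}+\mathbb E\big[\big(\nabla^2G(z;\zeta)-\nabla^2G(z+\theta\lambda\bar v;\zeta)\big)\bar v\big].\tag{4}$$

The quotient is estimated by pairs of independent gradient calls, and the correction by product calls. Increasing $\lambda$ moves variance from the quotient to the correction without creating bias.

**Algorithm 1**

1. Set $x_0=0$ and $y_0=v_0=0$.
2. For $t=0,\dots,T-1$:
   - For each $\mathsf a\in\{\mathsf f,\mathsf g,\mathsf h\}$, reset $\mathsf a_t$ if its period $I_{\mathsf a}$ divides $t$. Otherwise, add a batch average of its increment (3) to $\mathsf a_{t-1}$.
   - Set $m_t^x=\mathsf f_t^x-\mathsf h_t^x$, $\;m_t^y=\mathsf g_t$ and $m_t^v=\mathsf h_t^y-\mathsf f_t^y$.
   - With $\widehat m=m/\|m\|$ and $\widehat0=0$, set
   $$x_{t+1}=x_t-\eta\widehat m_t^x,\qquad y_{t+1}=y_t-\kappa_y\eta\widehat m_t^y,\qquad v_{t+1}=v_t-\kappa_v\eta\widehat m_t^v.$$
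3. Return a uniformly random point among $x_0,\dots,x_{T-1}$.

### 4.2 Main Results

Put $s=\min\{1,\sqrt{\sigma_x}\}$ and $H_\star=s\epsilon^{-3}$. Define

$$\mathcal N(H)=\begin{cases}\sigma_x^2\epsilon^{-6},&0\le H<\epsilon^{-2},\\[2pt] \sigma_x^2\epsilon^{-12}H^{-3},&\epsilon^{-2}\le H<H_\star,\\[2pt] \sigma_y^2\epsilon^{-2}+\sigma_y^3\epsilon^{-6}H^{-1},&H\ge H_\star.\end{cases}$$

**Theorem 4.1.** Under Assumptions 3.1–3.3, the following hold for all $0<\epsilon\le c\sigma_y$ and $H\ge0$.

1. If $\mathcal N(H)<\infty$, then Algorithm 1, with the parameters in Appendix E.1, succeeds with at most $CH$ product calls, $C\mathcal N(H)$ gradient calls and $C(\epsilon^{-2}+\sigma_f\epsilon^{-3})$ upper-level calls. For $H\ge H_\star$, it uses at most $C(1+\sigma_y\epsilon^{-4}/H)$ rounds.
2. No algorithm succeeds with at most $cH$ product calls and at most $c\mathcal N(H)$ gradient calls, whatever its upper-level budget. This holds even if $\sigma_f=0$ and product calls return entire sample Hessians.
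3. The smallest total number of gradient and product calls that permits success is $\Theta(H_\star)$.

**Remark:** The curve can jump at $H_\star$. For $\sigma_x^2=\sigma_y^2=\epsilon$, a small multiple of $\epsilon^{-11/4}$ products forces $\Omega(\epsilon^{-11/4})$ gradients, while a large multiple permits $O(\epsilon^{-7/4})$. The lower bound in part 3, and the one in part 2 for $H\ge H_\star$, remain valid if a gradient call evaluates its sample at $K$ points.

The increment for $\mathsf g$ in (3) is not one-sided. The next theorem shows that the savings in the table require such a product.

**Theorem 4.2.** Let $\epsilon\le c$. An algorithm whose product calls are all one-sided needs at least $c\epsilon^{-2}$ rounds to succeed. This holds for any budgets of calls, even if all oracles are exact and $g$ is quadratic.

**Remark:** With the parameters of [1], Option II has $T/I=\Theta(\epsilon^{-2})$ rounds. Its number of rounds is therefore optimal for the products it uses.

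### 4.3 Proof Sketch

Section 4.3.1 gives the two lemmas behind the upper bound, and Section 4.3.2 describes the hard instances. The appendices contain the full proofs.

#### 4.3.1 Tracking the Lower Level

**Lemma 4.3 (Noise transfer).** For fixed $z$, $d$ and $v$,

$$\mathbb E\big\|[(\nabla^2G-\nabla^2g)(z)d]^y\big\|^2\le C\sigma_y\|d\|^2,\qquad \mathbb E\big\|(\nabla^2G-\nabla^2g)(z)\bar v\big\|^2\le Cs^2\|v\|^2.$$

**Remark:** Thus the two hypotheses added in [1] interact. When samples have Lipschitz second derivatives, small gradient noise forces small noise in certain products.

Let $e_t$ be the sum of the norms of the errors of $\mathsf f_t$, $\mathsf g_t$ and $\mathsf h_t$. Define

$$W_t=\Phi(x_t)-\inf\Phi+\tfrac12\|y_t-y^*(x_t)\|^2+\tfrac12\|v_t-v^*(x_t)\|^2.$$

**Lemma 4.4 (Potential).** There are constants $\kappa_y,\kappa_v,C_1$ such that, for $\eta\le c$,

$$W_{t+1}\le W_t-\tfrac\eta2\|\nabla\Phi(x_t)\|+C_1\eta(e_t+\eta).$$

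Moreover, $W_0\le L^4$, and $W_t\le20L^4$ implies $\|v_t\|+\|\nabla f(z_t)\|\le C$.

#### 4.3.2 The Hard Instances

The upper-level variable is $x=(p_1,\dots,p_M,w)$, with every block in $\mathbb R^k$. The blocks $p_i$ form a clock, and $w$ is a register. At stage $i$, the lower level pulls the register towards a hidden vector $b_i$. Once the register is aligned with $b_i$, the upper level reveals a direction $u_i$ that advances the clock. Because all stages share the register, one noise vector that is constant in space can mask all of them.

We use the following auxiliary functions.

- $\psi$ is smooth and nondecreasing, equals $0$ on $(-\infty,1/4]$, and equals $1$ on $[1/2,\infty)$.
- $\operatorname{sat}$ is smooth and odd, equals the identity on $[-1,1]$, is constant on $[3,\infty)$, and is bounded by $2$.
- $\psi_0(t)=\int_0^t\psi(4r)\,dr$, $\;P(p)=p/\sqrt{1+\|p\|^2}$ and $\chi(y)=1-\psi(\|y\|^2)$.
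- $\phi_1,\dots,\phi_{2K}$ are the functions $\sin(m\theta)/m$ and $(1-\cos m\theta)/m$ for $1\le m\le K$.

Draw $u_i,b_i$ independently and uniformly from $\{\pm k^{-1/2}\}^k$. For scales $0<\ell\le\lambda$, let $M=\lfloor c_3/(\lambda\epsilon)\rfloor$ and $t_0=1$, and put

$$t_i=\langle u_i,P(p_i/\lambda)\rangle,\qquad r_i=\langle b_i,P(w/\ell)\rangle,\qquad \Gamma_i=\psi(t_{i-1})\Big[1-\psi\Big(\sum_{j\ge i}\psi(2t_j)^2\Big)\Big].$$

The gate $\Gamma_i$ indicates that the clock is at stage $i$. Define

$$f_0(x)=5\epsilon\lambda\sum_{i=1}^M\Big[\frac{\|p_i\|^2}{2\lambda^2}-C_0\psi_0(t_i)-4\Gamma_i\psi(r_i)(1+t_i)\Big]+\frac{5\epsilon\|w\|^2}{2\ell}.$$

Both families of instances will have the objective

$$\Phi(x)=f_0(x)-20\epsilon\ell\sum_i\Gamma_ir_i.\tag{5}$$

**Lemma 4.5 (Large gradient).** For a sufficiently large absolute constant $C_0$, the function (5) satisfies $\|\nabla\Phi(x)\|>\epsilon$ whenever $t_M\le1/2$.

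The upper level is deterministic. The lower-level samples have the form

$$G(z;\zeta)=\tfrac12\|y\|^2-a\sum_i\alpha_i(z)\langle b_i+\tau N_i,q\rangle+J(z),\tag{6}$$

where $q$ is one block of $z$. The sample $\zeta$ consists of independent Gaussian vectors $N_0,N_i,N_{ij}$ with mean zero and covariance $I_k/k$, each replaced by zero if its norm exceeds $2$.

**Family A**, for $\sigma_x<\infty$ and $C_3\epsilon\le\lambda\le s$. Take $y\in\mathbb R$, $q=w$, $\ell=\lambda$, $a=20\epsilon\lambda$ and $\tau=c_2\lambda^2/a$. Set

$$f=f_0(x)-y,\qquad \alpha_i=\frac{\Gamma_i\operatorname{sat}(y/\lambda)}{\sqrt{1+\|w\|^2/\lambda^2}},\qquad J=\frac{\sigma_x}4\langle N_0,w\rangle.$$

**Family B**, for $1\le\lambda\le c_3/\epsilon$. Take $y\in\mathbb R^k$, $q=y$, $\ell=1$, $a=20\epsilon/c_1$, $\tau=c_2\sigma_y/a$ and $\nu=\sqrt{\sigma_y}$. Set

$$\begin{gathered}f=f_0(x)-c_1\chi(y)\langle y,P(w)\rangle,\qquad \alpha_i=\Gamma_i\,\chi(y/\lambda),\\ J=c_2\nu^3\sum_{i=1}^M\sum_{j=1}^{2K}\phi_j(\lambda\alpha_i/\nu)\operatorname{sat}(\langle N_{ij},y\rangle/\nu).\end{gathered}$$

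After $C_0$, we choose $c_1$ and $c_2$ small, then $C_3$ large and $c_3$ small, and finally the constant in $\epsilon\le c\sigma_y$.

**Lemma 4.6 (Validity).** For all sufficiently large $k$, both families satisfy Assumptions 3.1–3.3 and the tail bound (2), and their objective is (5).

**Lemma 4.7 (Cost of progress).** Define the costs of gradient and product calls by

$$(\omega_g,\omega_h)=C\epsilon^2\Big(\frac{\lambda^2}{\sigma_x^2},\frac1{\lambda^2}\Big)\ \text{ in Family A},\qquad (\omega_g,\omega_h)=C\epsilon^2\Big(\frac1{\sigma_y^2},\frac1{\sigma_y\lambda^2}\Big)\ \text{ in Family B}.$$

Suppose an algorithm makes at most $n_g$ gradient calls and $n_h$ product calls, where $n_g\omega_g+n_h\omega_h<M/128$. Then its output has $t_M<1/16$ with probability tending to $1$ as $k\to\infty$. This holds even if product calls return entire Hessians.

**Remark:** The term $J$ separates the two costs. In Family A it is linear, so it masks gradients and leaves Hessians unchanged. In Family B it oscillates on the length scale $\sqrt{\sigma_y}$, so it adds noise of size $\sqrt{\sigma_y}$ to Hessians and only $\sigma_y$ to gradients.

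## 5 Conclusion

We determined the optimal trade-off between lower-level gradients and Hessian-vector products in the setting of AccBO. Under the assumptions of [1], the product count of AccBO is optimal up to logarithms, while its gradient count can be reduced from $\epsilon^{-3}$ to $\epsilon^{-3/2}$ and no further at that product budget. This reduction requires the transposed Jacobian product. If both blocks of the lower-level gradient have variance $\epsilon$, the total lower-level complexity is $\Theta(\epsilon^{-11/4})$.

**Limitations.** We do not optimize the dependence on the condition number, and the lower bounds require large dimension. The constant for Family B depends exponentially on $K$. The part of the curve below $H_\star$ relies on each gradient sample being used once, as it is in AccBO.

## A Technical Lemmas

**Lemma A.1.** Let $m=Ad+r$, where $A$ is symmetric with spectrum in $[1/B,B]$ and $B\ge1$. Then $\langle d,\widehat m\rangle\ge\|d\|/B^2-2B\|r\|$.

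*Proof.* Since $d=A^{-1}m-A^{-1}r$, we have $\langle d,\widehat m\rangle\ge\|m\|/B-B\|r\|$. Now use $\|m\|\ge\|d\|/B-\|r\|$. ∎

**Lemma A.2.** If $\|u\|=1$, $\gamma\ge4$ and $t:=\langle u,P(p)\rangle\le1/2$, then $\|p-\gamma DP(p)u\|\ge1/4$.

*Proof.* Let $R=\sqrt{1+\|p\|^2}\ge1$. Then $DP(p)u=(u-tP(p))/R$, and

$$\langle\gamma DP(p)u-p,\ u-P(p)\rangle=\frac\gamma R\Big(1-t^2-\frac t{R^2}\Big)+R(1-t)-\frac1R.$$

If $|t|\le1/2$, the first parenthesis is at least $1/4$, so the right side is at least $R/2$. If $-1\le t<-1/2$, that parenthesis is nonnegative, so the right side is at least $3R/2-1/R$. Both bounds are at least $1/2$, and $\|u-P(p)\|\le2$. ∎

**Lemma A.3.** The gates $\Gamma_i$ have pairwise disjoint closed supports. As functions of $(t_j)_j$ or of $(p_j/\lambda)_j$, they have derivatives of orders up to three bounded by an absolute constant.

*Proof.* Let $S_i=\sum_{j\ge i}\psi(2t_j)^2$. On the support of $\Gamma_i$ we have $S_i\le1/2$. On the support of $\Gamma_j$ with $j>i$ we have $t_{j-1}\ge1/4$, hence $S_i\ge1$. This proves disjointness.

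The first three derivatives of $P$ are bounded independently of $k$. The summands of $S_i$ depend on different blocks, so $D^2S_i$ and $D^3S_i$ are block diagonal and bounded. Also $\|\nabla S_i\|^2\le CS_i$, which is bounded on the support of $\Gamma_i$. The chain and product rules finish the proof. ∎

We also use Hoeffding's inequality: if $u$ is uniform on $\{\pm k^{-1/2}\}^k$, $\|e\|\le1$ and $r>0$, then

$$\Pr(\langle u,e\rangle\ge r)\le\exp(-kr^2/2).\tag{7}$$

## B Auxiliary Lemmas for Bilevel Optimization

**Lemma B.1.** Under Assumptions 3.1 and 3.2:

1. $\nabla_yf$ is $C$-Lipschitz in $z$, and $\nabla_xf$ is $C$-Lipschitz in $y$.
2. $y^*$ and $v^*$ are $C$-Lipschitz, and $\|v^*\|\le L^2$.
3. For $\|d\|\le c$, we have $\Phi(x+d)\le\Phi(x)+\langle\nabla\Phi(x),d\rangle+C(1+\|\nabla\Phi(x)\|)\|d\|^2$.
4. $\|\nabla\Phi(x)\|\le C(1+\Phi(x)-\inf\Phi)$.

Part 3 and the bound for $y^*$ also appear in [2].

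*Proof.* Since $\|\nabla_yf\|\le L$, subdividing a segment shows that $\nabla_yf$ is $L(1+L)$-Lipschitz. Therefore

$$f(x,y)-f(x,y')=\int_0^1\langle\nabla_yf(x,y'+\theta(y-y')),y-y'\rangle\,d\theta$$

is $C\|y-y'\|$-Lipschitz in $x$. Taking its gradient in $x$ proves part 1.

Strong convexity and joint smoothness make $y^*$ $L^2$-Lipschitz. Both factors defining $v^*$ in (1) are then Lipschitz in $x$ and bounded by $L$. This proves part 2.

The term $\nabla^2_{xy}g(z^*)v^*$ in (1) is bounded and Lipschitz. Assumption 3.1 thus gives $\|\nabla\Phi(x+d)-\nabla\Phi(x)\|\le C(1+\|\nabla\Phi(x)\|)\|d\|$ for $\|d\|\le c$. Integration proves part 3. For part 4, apply part 3 to a step of sufficiently small constant length along $-\nabla\Phi(x)$, and use $\Phi(x+d)\ge\inf\Phi$. ∎

## C Proofs of Results in Section 4.3.1

### C.1 Proof of Lemma 4.3

Let $n(z)=\nabla G(z;\zeta)-\nabla g(z)$, and take $\|d\|=\|v\|=1$. The derivative of $n^y$ is $C$-Lipschitz. For every $h>0$, Taylor's formula gives

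$$\|Dn^y(z)d\|\le\frac{\|n^y(z+hd)\|+\|n^y(z)\|}h+Ch.$$

The root mean square of the right side is at most $2\sigma_y/h+Ch$. Taking $h=\sqrt{\sigma_y}$ proves the first bound.

The map $z\mapsto Dn(z)\bar v$ involves only the $xy$ and $yy$ blocks, so it is also $C$-Lipschitz. If $\sigma_x\le1$, repeat the argument for $n$ along $\bar v$, with $h=\sqrt{\sigma_x}$ and $\mathbb E\|n\|^2\le2\sigma_x^2$. If $\sigma_x>1$, use $\|Dn\|\le2L$. ∎

### C.2 Proof of Lemma 4.4

Drop the index $t$, and put $d_y=y-y^*(x)$ and $d_v=v-v^*(x)$. By (1) and Lemma B.1,

$$\begin{gathered}\|m^x-\nabla\Phi(x)\|\le e+C(\|d_y\|+\|d_v\|),\\ \|m^y-Ad_y\|\le e,\qquad \|m^v-\nabla^2_{yy}g(z)d_v\|\le e+C\|d_y\|.\end{gathered}$$

Here $A$ is the average of $\nabla^2_{yy}g(x,\cdot)$ over the segment from $y^*(x)$ to $y$. For the last bound, note that $\nabla^2_{yy}g(z)v^*(x)-\nabla_yf(z)$ is Lipschitz in $y$ and vanishes at $y^*(x)$.

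Apply Lemma A.1 to each of the three directions. Together with Lemma B.1, this bounds the one-step changes, for small $\eta$, by

$$\begin{aligned}\Delta\Phi&\le-\tfrac\eta2\|\nabla\Phi(x)\|+C\eta(e+\|d_y\|+\|d_v\|+\eta),\\ \Delta\tfrac12\|d_v\|^2&\le-(\kappa_vL^{-2}-C)\eta\|d_v\|+C\kappa_v\eta(e+\|d_y\|)+(\kappa_v+C)^2\eta^2,\\ \Delta\tfrac12\|d_y\|^2&\le-(\kappa_yL^{-2}-C)\eta\|d_y\|+C\kappa_y\eta e+(\kappa_y+C)^2\eta^2,\end{aligned}$$

where $C$ does not depend on $\kappa_v$ or $\kappa_y$. Choose $\kappa_v$ so that the total coefficient of $\|d_v\|$ is nonpositive. Then choose $\kappa_y$ to do the same for $\|d_y\|$. Summing gives the claimed inequality.

Next, $W_0\le L+L^2/2+L^4/2\le L^4$. Finally, $W_t\le20L^4$ bounds $\|d_y\|$ and $\|d_v\|$, and it bounds $\|\nabla\Phi\|$ by part 4 of Lemma B.1. Equation (1) and parts 1 and 2 of that lemma then bound $\|v_t\|$ and $\|\nabla f(z_t)\|$. ∎

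## D Proofs of Results in Section 4.3.2

### D.1 Proof of Lemma 4.5

Differentiating (5) gives $\nabla_{p_j}\Phi=5\epsilon\,(p_j/\lambda-\gamma_jDP(p_j/\lambda)u_j)$, where

$$\gamma_j=C_0\psi(4t_j)+4\frac{\partial}{\partial t_j}\sum_i\Gamma_i\Big[\psi(r_i)(1+t_i)+\frac\ell\lambda r_i\Big].$$

By Lemma A.3, the second term is bounded by an absolute constant. Choose $C_0$ to exceed that constant by $4$. If some $t_j$ lies in $[1/8,1/2]$, then $\gamma_j\ge4$, and Lemma A.2 gives $\|\nabla\Phi\|\ge5\epsilon/4$.

Otherwise $t_M<1/8$. Let $i-1$ be the last index with $t_{i-1}>1/2$. Near the given point, $\Gamma_i=1$ and all other gates vanish. If $r_i>1/2$, then $\gamma_i\ge4$ and $t_i<1/8$, so Lemma A.2 applies to block $p_i$. If $r_i\le1/2$, it applies to

$$\nabla_w\Phi=5\epsilon\big(w/\ell-\gamma DP(w/\ell)b_i\big),\qquad \gamma=4+4(\lambda/\ell)\psi'(r_i)(1+t_i)\ge4.$$

In each case $\|\nabla\Phi\|\ge5\epsilon/4$. ∎

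### D.2 Proof of Lemma 4.6

**Upper level.** In $f_0$, the terms without gates are separable, and locally at most one gated term is nonzero. Hence $\|\nabla^2f_0\|\le C\epsilon\lambda/\ell^2$. This is at most $C/C_3$ in Family A and at most $Cc_3$ in Family B. The coupling term of Family B has first and second derivatives bounded by $Cc_1$. Our choice of constants therefore gives $\|\nabla^2f\|\le1$ and $\|\nabla_yf\|\le1$ in both families.

**Lower level.** For a unit vector $e$, the function $\alpha_i\langle e,q\rangle$ equals

$$\lambda\Gamma_i\operatorname{sat}(y/\lambda)\langle e,P(w/\lambda)\rangle\ \text{ in Family A},\qquad \lambda\Gamma_i\chi(y/\lambda)\langle e,y/\lambda\rangle\ \text{ in Family B}.$$

Its derivative of order $m\le3$ is thus bounded by $C\lambda^{1-m}$. By disjointness of supports, the middle term of (6) has $m$-th derivative at most $C(a+a\tau)\lambda^{1-m}$. Its contribution to the gradient noise is at most $Ca\tau$.

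In Family A, $J$ is linear and $\|\nabla J\|\le\sigma_x/2$. In Family B, $\nu\le1\le\lambda$ gives $\|D^m(\lambda\alpha_i/\nu)\|\le C\nu^{-m}$ for $1\le m\le3$. Since $\phi_j(0)=0$, terms of $J$ with different $i$ have disjoint supports. Hence $\|D^mJ\|\le Cc_2\nu^{3-m}$.

In both families, the second and third derivatives of $G-\|y\|^2/2$ therefore have norm at most $1/2$. This gives the regularity in Assumption 3.2. By symmetry of the noise,

$$g=\mathbb EG=\tfrac12\|y\|^2-a\sum_i\alpha_i\langle b_i,q\rangle.$$

**Noise.** In Family B, the whole gradient noise is at most $Cc_2\sigma_y\le\sigma_y/2$. This gives Assumption 3.3 and (2).

In Family A, the noise in $\nabla_xG$ is at most $Cc_2\lambda^2+\sigma_x/2\le\sigma_x$. The noise in $\partial_yG$ has absolute value $c_2\lambda^2|\Gamma_i\operatorname{sat}'(y/\lambda)\langle N_i,P(w/\lambda)\rangle|$ for the one active index $i$, if there is one. This is dominated by the absolute value of a centered Gaussian of variance at most $1/k$. Taking $k\ge4/\sigma_y^2$ gives both required bounds.

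**Objective.** The equation $\nabla_yg=0$ holds at $y^*=a\sum_i\Gamma_ir_i$ in Family A, because $a<\lambda$. It holds at $y^*=a\sum_i\Gamma_ib_i$ in Family B, because $a<1/2$. Substitution gives (5), and $\|y^*(0)\|\le1$. Finally, $\Phi(0)=0$ and $\Phi\ge-C\epsilon\lambda M\ge-1$. ∎

### D.3 Proof of Lemma 4.7

Let $n$ bound the total number of calls. All parameters except $k$ are fixed, and we condition on the algorithm's random seed.

**Step 1: Removing the truncations.** Use untruncated Gaussian vectors. In Family B, also replace $\operatorname{sat}$ by the identity in $J$. At a point with $\|y\|>\lambda$, both versions of that $J$ vanish locally. An answer can therefore change only if a fresh Gaussian vector has norm above $2$, or if $|\langle N_{ij},y\rangle|\ge\nu$ at a query with $\|y\|\le\lambda$. Over $n$ calls, this has probability $o(1)$. We work with the modified oracle from now on.

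**Step 2: A simulated run.** Give upper-level calls cost zero. Both other costs are at most $1/128$. Indeed, in Family A they are at most $C\epsilon^2/\lambda^2\le C/C_3^2$, and in Family B they are at most $C\epsilon^2/\sigma_y^2$. The constant $C$ comes from Step 3 and does not depend on $C_3$.

Divide the run into stages, starting with stage $1$. Begin a new stage just before any call that would take the current stage's cost above $1/64$. Every completed stage costs more than $1/128$, so there are at most $M$ stages.

In stage $i$, answer calls as follows.

- In the formula for $f$, set $u_j=b_j=0$ for all $j\ge i$.
- In the formula for $G$, set $u_j=0$ for all $j\ge i$. This makes $\alpha_j=0$ for $j>i$.

Call a query point in stage $i$ *safe* if its true coordinates satisfy $r_i<1/4$ and $t_j<1/16$ for every $j\ge i$. Near a safe point, these substitutions change neither $f$ nor $G$. If all simulated queries are safe, the simulated run therefore coincides with the run against the modified oracle.

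The transcript through stage $j$ does not depend on $u_j$. By (7) and a union bound, all the conditions on the $t_j$ hold with probability $1-o(1)$, as does $t_M<1/16$ at the output. It remains to control $r_i$ in stage $i$.

**Step 3: The information in one call.** Fix the past and $u_j,b_j$ for $j<i$. Write $b=b_i$, and let $\mathbb P_b$ be the law of the answer to a call of cost $\omega$ in stage $i$. We claim that some law $\mathbb Q$, not depending on $b$, satisfies

$$\int\Big(\frac{d\mathbb P_b}{d\mathbb Q}\Big)^2d\mathbb Q\le k^Ke^{k\omega}.\tag{8}$$

This integral is multiplicative over independent components and cannot increase under a map that does not depend on $b$. For Gaussians of covariance $I/k$ with means $m$ and $0$, it equals $e^{k\|m\|^2}$.

Upper-level answers do not depend on $b$. Every lower-level answer depends on $b$ only through $b/\tau+N_i$, so (8) always holds with $\omega=\tau^{-2}$. This covers product calls in Family A and gradient calls in Family B. It also covers $K$-point gradient calls in either family, at cost $\tau^{-2}$.

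For the two remaining cases, let $E$ be the span of the $q$-blocks of the query points, so that $\dim E\le K$. Let $\perp$ denote projection onto $E^\perp$. Write

$$b+\tau N_i=\tau Y+\tau N_i^\perp+b^\perp,\qquad Y=\operatorname{proj}_E(b/\tau+N_i).\tag{9}$$

The vector $Y$ is Gaussian on $E$, with covariance $I/k$ and a mean $m$ of norm at most $1/\tau\le1$. For large $k$, its density relative to the standard Gaussian on $E$ is at most

$$k^{K/2}\exp\big(\tfrac12\|Y\|^2-\tfrac k2\|Y-m\|^2\big)\le k^{K/2}e^{\|m\|^2}\le k^K.$$

Thus $Y$ contributes at most a factor $k^K$ to (8). It is independent of $N_i^\perp$, whose law does not depend on $b$.

*A gradient call at $z_1$ in Family A.* Write $N_0=\widetilde N+\beta b^\perp$, where $\beta=4a\alpha_i(z_1)/\sigma_x$. After substituting this and (9), the only term of $G$ that contains $b$ explicitly is

$$a\big(\alpha_i(z_1)-\alpha_i(z)\big)\langle b^\perp,q\rangle.$$

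Both factors vanish at $z_1$, so this term has zero gradient there. The answer is therefore a function of $Y$, $\widetilde N$ and independent variables whose law does not depend on $b$. The mean of $\widetilde N$ has squared norm at most $\beta^2\le C\epsilon^2\lambda^2/\sigma_x^2$. This proves (8).

*A product call at $z_1,\dots,z_K$ in Family B.* Put $\theta_l=\lambda\alpha_i(z_l)/\nu$, and define

$$\varphi(\theta)=1-\operatorname{Re}\prod_{l=1}^K\big(1-e^{\mathrm i(\theta-\theta_l)}\big).$$

This trigonometric polynomial has no constant term, has degree at most $K$, and equals $1$ at every $\theta_l$. Expanding the product gives $\varphi=\sum_j\gamma_j\phi_j'$ with $\sum_j\gamma_j^2\le4^K$.

Write $N_{ij}=\widetilde N_j+\beta_jb^\perp$, where $\beta_j=a\gamma_j/(c_2\nu\lambda)$. After substituting this and (9), the only term of $G$ that contains $b$ explicitly is $\rho(\alpha_i(z))\langle b^\perp,q\rangle$, where

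$$\rho(\alpha)=-a\alpha+c_2\nu^2\sum_j\beta_j\phi_j(\lambda\alpha/\nu),\qquad \rho'(\alpha)=a\big(\varphi(\lambda\alpha/\nu)-1\big).$$

At each $z_l$, the factor $\rho(\alpha_i(z))$ has zero gradient, and the linear factor $\langle b^\perp,q\rangle$ vanishes. Their product therefore has zero Hessian there. All $K$ Hessians are thus functions of $Y$, the vectors $\widetilde N_j$ and independent variables whose law does not depend on $b$. Since $\sum_j\beta_j^2\le C\epsilon^2/(\sigma_y\lambda^2)$, this proves (8).

**Step 4: The information in one stage.** Condition on the transcript before stage $i$ and on $u_j,b_j$ for $j<i$. The vector $b_i$ is still uniform. Let $\mathbb Q^*$ be the joint law of $b_i$ and the stage's transcript when each answer is drawn from its reference law in (8). Under $\mathbb Q^*$, the queries are independent of $b_i$. By (7), the event $\mathcal B$ that some query in this stage has $r_i\ge1/4$ satisfies

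$$\mathbb Q^*(\mathcal B)\le nKe^{-k/32}.$$

Let $Z_m$ be the likelihood ratio after $m$ calls of the stage, and let $\Omega_m$ be their total cost. By (8), $Z_m^2k^{-Km}e^{-k\Omega_m}$ is a supermartingale under $\mathbb Q^*$. The stage has at most $n$ calls and cost at most $1/64$, so its final likelihood ratio $Z$ satisfies $\mathbb E_{\mathbb Q^*}Z^2\le k^{Kn}e^{k/64}$. By Cauchy–Schwarz,

$$\Pr(\mathcal B)^2\le nKk^{Kn}e^{-k/64}\longrightarrow0.$$

A union bound over the at most $M$ stages completes the proof. ∎

## E Proof of Theorem 4.1

### E.1 Upper bound

**Parameters.** Set $\eta=\epsilon/(160C_1)$ and $T=\lfloor L^4/(2C_1\eta^2)\rfloor$. Every batch size below is multiplied by a large constant $\Lambda$. Batch sizes and periods are then rounded up to positive integers.

The reset batches for $\mathsf f$ and $\mathsf g$ have sizes $\sigma_f^2/\epsilon^2$ and $\sigma_y^2/\epsilon^2$. The increment batches for $\mathsf f$, $\mathsf g$ and $\mathsf h$ have sizes $I_{\mathsf f}$, $\sigma_yI_{\mathsf g}$ and $I_{\mathsf h}$. Take $I_{\mathsf f}=\sigma_f/\epsilon$. The other choices depend on $H$.

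- **(a)** If $H\ge H_\star$, take $I_{\mathsf h}=s/\epsilon$ and $I_{\mathsf g}=\min\{\epsilon^{-2},H\epsilon^2/\sigma_y\}$. Use direct resets of size $s^2/\epsilon^2$.
- **(b)** If $\epsilon^{-2}\le H<H_\star$, take $\lambda=H\epsilon^3$ and $I_{\mathsf g}=I_{\mathsf h}=\lambda/\epsilon$. Use difference resets with $\sigma_x^2/(\lambda\epsilon)^2$ quotients and $\lambda^2/\epsilon^2$ corrections.
- **(c)** If $H<\epsilon^{-2}$, take $\lambda=\epsilon/\sqrt\Lambda$ and $I_{\mathsf g}=I_{\mathsf h}=1$. Use $\sigma_x^2/(\lambda\epsilon)^2$ quotients and omit the correction.

**Estimation error.** Let $t^\star$ be the first time at which $W_t>20L^4$. The event $\{t<t^\star\}$ is determined before the samples of iteration $t$ are drawn. On this event, Lemma 4.4 bounds $v_t$ and $\nabla f(z_t)$. Every step has length at most $C\epsilon$.

The increments (3) are conditionally unbiased for the changes in their targets. Those for $\mathsf f$ and $\mathsf h$ have variance at most $C\epsilon^2$, by Assumptions 3.1–3.3. The increment for $\mathsf g$ has mean-square distance at most

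$$C\epsilon^2(\sigma_y+\epsilon^2)\le C\epsilon^2\sigma_y$$

from $[\nabla^2g(z_t)\delta_t]^y$, by Lemma 4.3 and Lipschitz continuity. This also bounds its variance.

A sample in a direct reset has variance at most $Cs^2$, by Lemma 4.3. In (4), a quotient has variance at most $4\sigma_x^2/\lambda^2$, and a correction has norm at most $C\lambda$. The latter also bounds the bias in case (c). Hence every reset has mean-square error at most $C\epsilon^2/\Lambda$.

Between resets, the increment errors multiplied by $\mathbf 1\{t<t^\star\}$ are martingale differences. Their variances sum to at most $C\epsilon^2/\Lambda$ over a period. Here $C$ does not depend on $\Lambda$, so a large constant $\Lambda$ gives $\mathbb E[e_t\mathbf 1\{t<t^\star\}]\le\eta$.

**Convergence.** Summing Lemma 4.4 up to the stopping time gives

$$\mathbb EW_{T\wedge t^\star}+\frac\eta2\,\mathbb E\sum_{t<T\wedge t^\star}\|\nabla\Phi(x_t)\|\le L^4+2C_1T\eta^2\le2L^4.$$

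Therefore $\Pr(t^\star\le T)\le1/10$, and

$$\mathbb E\big[\|\nabla\Phi(\hat x)\|\mathbf 1\{t^\star>T\}\big]\le\frac{4L^4}{\eta T}\le16C_1\eta=\frac\epsilon{10}.$$

By Markov's inequality, the output is $\epsilon$-stationary with probability at least $4/5$.

**Counting calls.** An estimate with period $I$ is reset at most $C\epsilon^{-2}/I$ times. Thus $\mathsf f$ uses at most $C(\epsilon^{-2}+\sigma_f\epsilon^{-3})$ calls.

In case (a), the number of product calls is at most $C(s\epsilon^{-3}+\epsilon^{-2}(1+\sigma_yI_{\mathsf g}))\le CH$. Gradient calls occur only at the resets of $\mathsf g$. There are at most $C(1+\sigma_y\epsilon^{-4}/H)$ of these, each of size at most $C\sigma_y^2/\epsilon^2$. This gives $C\mathcal N(H)$ gradient calls and the stated number of rounds.

In case (b), $\epsilon\le\lambda\le s$, and there are at most $C/(\lambda\epsilon)$ resets. The number of product calls is at most $C\lambda\epsilon^{-3}=CH$. The number of gradient calls is at most $C\sigma_x^2/(\lambda\epsilon)^3=C\mathcal N(H)$.

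In case (c), there are no product calls and at most $C\sigma_x^2\epsilon^{-6}$ gradient calls. This proves part 1.

### E.2 Lower bound

In both families, $M\ge c_3/(2\lambda\epsilon)$. By Lemmas 4.5–4.7, an algorithm fails on some fixed instance if, for an admissible $\lambda$, its budgets satisfy either of the following:

$$n_g\le c\sigma_x^2(\lambda\epsilon)^{-3}\quad\text{and}\quad n_h\le c\lambda\epsilon^{-3}\qquad\text{(Family A)},\tag{10}$$

$$n_g\le c\sigma_y^2\lambda^{-1}\epsilon^{-3}\quad\text{and}\quad n_h\le c\sigma_y\lambda\epsilon^{-3}\qquad\text{(Family B)}.\tag{11}$$

**Case $H<H_\star$.** If $\sigma_x<\infty$, take $\lambda=\max\{C_3\epsilon,H\epsilon^3\}$ in (10). This is admissible because $\epsilon\le c\sigma_y\le cs$. It satisfies $\lambda\epsilon^{-3}\ge H$ and $\sigma_x^2(\lambda\epsilon)^{-3}\ge\mathcal N(H)/C_3^3$. If $\sigma_x=\infty$, apply this argument with an arbitrarily large finite $\sigma_x$. It rules out every finite gradient budget.

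**Case $H_\star\le H\le c_3\sigma_y\epsilon^{-4}$.** Take $\lambda=H\epsilon^3/\sigma_y$, which lies in $[1,c_3/\epsilon]$. The two bounds in (11) become $c\sigma_y^3\epsilon^{-6}/H$ and $cH$. The first is at least a constant multiple of $\mathcal N(H)$.

**Case $H\ge H_\star$ and $H>c_3\sigma_y\epsilon^{-4}$.** Here $\mathcal N(H)\le C\sigma_y^2\epsilon^{-2}$. Consider the two scalar instances

$$f=\sqrt{1+(x-y)^2},\qquad G=\tfrac12y^2-(b+\zeta)y,\qquad b=\pm2\epsilon,$$

where $\zeta$ is a centered Gaussian of variance $\sigma_y^2/4$. They satisfy all the assumptions and (2). An $\epsilon$-stationary point has $|x-b|<2\epsilon$, so its sign identifies $b$. Only gradient calls depend on $b$, and each contributes at most $32\epsilon^2/\sigma_y^2$ to the Kullback–Leibler divergence between the two transcripts. By Pinsker's inequality, success on both instances requires at least $c\sigma_y^2/\epsilon^2$ gradient calls. This proves part 2.

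For part 3, take $\lambda=s$ in (10) and use $\sigma_x^2\ge s^4$. This gives the lower bound $cH_\star$. The upper bound is part 1 with $H=H_\star$, since $\sigma_y\le s^2\le1$ implies $\mathcal N(H_\star)\le2H_\star$.

Finally, we justify the remark on $K$-point gradient calls. By Step 3 of Appendix D.3, such a call has cost $\tau^{-2}$. This leaves (11) unchanged, and it leaves the total-call bound from Family A at $\lambda=s$ unchanged. In the scalar instances, such a call still reveals only $b+\zeta$. ∎

## F Proof of Theorem 4.2

**The instance.** Let $x=(x_1,\dots,x_M)$ and $y=(y_1,\dots,y_M)$, with blocks in $\mathbb R^k$. Draw $u_i$ as before, and draw independent Haar orthogonal matrices $Q_i$. Put $r_0=1$ and

$$t_i=\langle u_i,P(x_i/\lambda)\rangle,\qquad r_i=\langle Q_iu_i,P(y_i/\lambda)\rangle.$$

Define

$$g=\tfrac12\|y\|^2-\sum_i\langle y_i,Q_ix_i\rangle,\qquad f=5\epsilon\lambda\sum_{i=1}^M\Big[\frac{\|x_i\|^2}{2\lambda^2}-4\psi(r_{i-1})(1+t_i)\Big].$$

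The function $g$ is $2$-smooth and $1$-strongly convex in $y$, with $y_i^*=Q_ix_i$. The summands of $f$ depend on disjoint sets of blocks. Thus $\|\nabla^2f\|\le C\epsilon/\lambda$, $\;\|\nabla_yf\|\le C\epsilon\sqrt M$ and $\Phi(0)-\inf\Phi\le40\epsilon\lambda M$. The assumptions hold with $\lambda=C\epsilon$ and $M=\lfloor c\epsilon^{-2}\rfloor$.

At $y=y^*(x)$ we have $r_i=t_i$ for $i\ge1$. If $t_M\le1/2$, let $i$ be the first index with $t_i\le1/2$. Then

$$\nabla_{x_i}\Phi=5\epsilon\big(x_i/\lambda-\gamma DP(x_i/\lambda)u_i\big)\quad\text{with }\gamma\ge4.$$

Lemma A.2 gives $\|\nabla\Phi\|>\epsilon$.

**The simulation.** Suppose the algorithm uses at most $M-2$ rounds. Start in stage $1$, and begin a new stage immediately after each gradient call at a new value of $x$. Answer all lower-level calls exactly. In stage $i$, answer upper-level calls after deleting from $f$ every term that contains $\psi(r_j)$ with $j\ge i$. These answers depend only on $u_1,\dots,u_i$ and $Q_1,\dots,Q_{i-1}$. They are correct if the query has $r_j<1/4$ for all $j\ge i$.

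For $j>i$, the vector $u_j$ is independent of the query and $Q_j$ jointly. By (7), the condition on $r_j$ holds with probability $1-o(1)$ as $k\to\infty$. The run ends before stage $M$, so the same argument gives $t_M\le1/2$ at the output.

It remains to treat $j=i$. Through stage $i$, the simulated transcript depends on $Q_i$ only through adaptively chosen products with $Q_i$ and $Q_i^\top$. Add to these the product $Q_i^\top P(y_i/\lambda)$ for every upper-level query in stage $i$. The total number of products is bounded by some $n'$ independent of $k$.

Let $V$ be the span of all inputs to $Q_i$ and all outputs of $Q_i^\top$ so far. At the start of stage $i$, the space $V$ is independent of $u_i$, so $\mathbb E\|\operatorname{proj}_Vu_i\|^2\le n'/k$. Given these products and all the other random objects, $Q_i$ is known on $V$. By invariance of Haar measure, it is a uniformly random isometry from $V^\perp$ to $(Q_iV)^\perp$.

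A one-sided product uses only $Q_i^\top$. A gradient call at a previously used $x$ needs only a known product with $Q_i$ and a product with $Q_i^\top$. Before the call that closes the stage, $V$ therefore grows only by unit vectors that are uniformly distributed in the current $V^\perp$. Each adds at most $1/(k-n')$ to $\mathbb E\|\operatorname{proj}_Vu_i\|^2$. After the last upper-level query of the stage,

$$\mathbb E\|\operatorname{proj}_Vu_i\|^2\le\frac{n'}k+\frac{n'}{k-n'}\longrightarrow0.$$

Every upper-level query in the stage has $|r_i|\le\|\operatorname{proj}_Vu_i\|$, because $Q_i^\top P(y_i/\lambda)$ lies in $V$ and has norm at most $1$. By Markov's inequality and a union bound over the stages, with probability $1-o(1)$ the simulation agrees with the true run and the output is not $\epsilon$-stationary. Hence the algorithm fails on some fixed instance. ∎
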